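\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\introparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Llow}{L_{\mathtt{lower}}}

\begin{document}

\title{A Short Proof of the One-Round Bounds\\ for Parallel Queries with Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of evaluating a fixed full conjunctive query without self-joins on $p$ servers in one round, when the heavy hitters and their frequencies are known. Beame, Koutris and Suciu stated that the optimal load is given, up to a polylogarithmic factor in $p$, by the saturating fractional edge packings of the residual queries. We give a short, self-contained proof. For the upper bound, which assumes that some relation has at least $p$ tuples, every potential answer gets its own \textsc{HyperCube} shares. One application of Brouwer's theorem produces these shares together with a saturating packing, and the packing bounds the number of servers used. No frequency bins and no recursion on heavy hitters are needed. The lower bound counts bits and, like the original, assumes relations polynomially smaller than the domain. It holds in the original setting, where the frequencies on one set of variables are prescribed exactly. It also holds when all recorded frequencies are read as upper limits, and on that class of databases the two bounds match.
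\end{abstract}

\section{Introduction}
\label{sec:intro}

When a join runs on a cluster, the server that receives the most data sets the pace. The \textsc{HyperCube} (HC) algorithm~\cite{AU10,BKS13} evaluates any conjunctive query after a single exchange of data. It hashes each variable into some number of buckets, the {\em share} of that variable, and gives each combination of buckets to one server. Frequent values, or {\em heavy hitters}, unbalance this scheme, because a hash function cannot split a value.

Beame, Koutris and Suciu~\cite{BKS14} asked what load is achievable when the heavy hitters are known in advance. Their main theorem \cite[Theorem~1.2]{BKS14} answers with a formula in the packings of residual queries.\footnote{Theorem numbers refer to the arXiv version of January 2014.} Their algorithm sorts the heavy hitters into frequency bins and solves a linear program for every combination of bins. The solutions determine, recursively, which assignments are ``overweight'' and must be passed to other combinations. A second recursion, over Chernoff bounds, controls the hashing. The load is finally compared with the lower bound by an appeal to duality. That step is only sketched, and it leaves a point unaddressed: the dual program ranges over all packings of a residual query, whereas the lower bound allows only those that {\em saturate} the removed variables.

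The same authors later described their two bounds as not necessarily coinciding~\cite{BKS16b}, and their longer account~\cite{BKS16a} gives matching algorithms for star and triangle queries. Hu and Yi~\cite{HY19} quote the general upper bound and study it on classes of acyclic joins. Shares tailored to degrees also occur in the multi-round algorithms of~\cite{JR15,FFK26}. We know of no other proof of the general one-round theorem.

\introparagraph{Our Contribution}
We find the shares and the saturating packing simultaneously, as a fixed point of one explicit map (Lemma~\ref{lem:shares}). A direct count then bounds the number of servers (Lemma~\ref{lem:count}). These two lemmas replace the bins, the linear programs, the recursion and the duality step. The hashing analysis becomes a one-paragraph moment computation, and the lower bound uses a single application of a H\"older-type inequality. Only textbook facts are used without proof. The deepest is Brouwer's theorem, that every continuous map from a compact box in Euclidean space to itself has a fixed point.

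Several ingredients are borrowed. Lemma~\ref{lem:shares} is a relative of Scarf's lemma and of the existence of fractional stable matchings in hypergraphs~\cite{Scarf67,AF03}, and its proof uses the usual projection map for variational inequalities (see~\cite{HS66} for the existence theorem). The moment computation follows the method of Janson, Oleszkiewicz and Ruci\'nski~\cite{JOR04}; moments were applied to HC in~\cite{JR15}. The outline of the lower bound (random matchings, known tuples, entropy, Friedgut's inequality) comes from~\cite{BKS13,BKS14}, and we only shorten its steps.

\introparagraph{Overview of the results}
The query $q$ has variables $1,\dots,k$, ranging over $[n]$, and atoms $S_1,\dots,S_\ell$. Atom $S_j$ has variable set $V_j$ and arity $a_j=|V_j|\ge1$, and $r=\max_j a_j$. Relation $S_j$ has $m_j\ge1$ tuples, or $M_j=a_jm_j\log n$ bits. There are $p\ge2$ servers. For nonnegative weights $\bu=(u_1,\dots,u_\ell)$ put
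\[
u=\sum_j u_j, \qquad w_i=\sum_{j:\,i\in V_j}u_j .
\]
The vector $\bu$ is a {\em fractional edge packing} if every $w_i\le 1$. On the way to the main theorem we recover the skew-free result \cite[Theorem~1.1]{BKS14}.

\begin{theorem}
\label{th:simple}
Let $L_0$ be the supremum of $(\prod_j M_j^{u_j}/p)^{1/u}$ over all nonzero fractional edge packings. There are shares for which HC has load $O(L_0\log^r p)$, with high probability, on every database with cardinalities $m_j$ that is skew-free for these shares. If all $m_j\le n^\delta$ for a constant $\delta<\min_j a_j$, then every deterministic one-round algorithm that is correct on all databases with these cardinalities has load $\Omega(L_0)$.
\end{theorem}

To describe skew, fix a database $I_0$. For an assignment $\bh$ to some variables, the {\em frequency} $m_j(\bh)$ is the number of tuples of $S_j$ in $I_0$ that agree with $\bh$ on their common variables. Let $M_j(\bh)=a_jm_j(\bh)\log n$. Call $\bh$ {\em heavy} in $S_j$ if $m_j(\bh)>m_j/p$, and put $m_j^*(\bh)=m_j(\bh)$ if it is heavy and $m_j^*(\bh)=0$ otherwise. The functions $m_j^*$ are the {\em statistics}. They include the cardinalities, since the empty assignment is heavy. We consider two classes of databases with cardinalities $m_j$.
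\begin{itemize}
\item In the class $\cI$, every assignment $\bh$ has frequency at most $\max\{m_j^*(\bh),\,m_j/p,\,1\}$ in $S_j$. This class contains every database with the same statistics as $I_0$.
\item In the class $\cI_\bx$, for $\bx\subseteq[k]$, every $\bh\in[n]^\bx$ has frequency exactly $m_j(\bh)$ in $S_j$.
\end{itemize}
Call a pair $(\bx,\bu)$ {\em admissible} if $\bu$ is a packing of the residual query $q_\bx$ that saturates $\bx$, that is,
\[
w_i\le 1\ \text{ for } i\notin\bx,\qquad w_i\ge1\ \text{ for } i\in\bx,\qquad u_j=0\ \text{ if } V_j\subseteq\bx .
\]
For admissible pairs with $\bu\ne0$ define
\begin{equation}
\label{eq:L}
L_\bx(\bu,\bM,p)=\Bigl(\frac1p\sum_{\bh\in[n]^\bx}\ \prod_{j:\,u_j>0}M_j(\bh)^{u_j}\Bigr)^{1/u},
\qquad \Llow=\sup_{\bx,\bu}L_\bx(\bu,\bM,p).
\end{equation}

\begin{theorem}[Main theorem]
\label{th:main}
Let $q$ be a full conjunctive query without self-joins.
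\begin{enumerate}
\item[(i)] Suppose $\max_j m_j\ge p$. There is a randomized one-round algorithm, given only the statistics, that computes $q$ and on every database in $\cI$ has load $O(\Llow\log^{k+r}p)$ with high probability.
\item[(ii)] Suppose all $m_j\le n^\delta$ for a constant $0<\delta<1$, and let $(\bx,\bu)$ be admissible with $\bu\neq0$. Every deterministic one-round algorithm that computes $q$ on $\cI$ has load at least $c\,L_\bx(\bu,\bM,p)$ bits, where
\[
c=\min_{j:\,u_j>0}\frac{|V_j\setminus\bx|-\delta}{2a_j}\ \ge\ \frac{1-\delta}{2r}.
\]
The same holds on $\cI_\bx$, with the sum in \eqref{eq:L} taken over the $\bh$ that have $m_j(\bh)>0$ for all $j$.
\end{enumerate}
\end{theorem}

Part (i) contains the upper bound of \cite[Theorem~1.2]{BKS14}. The lower bound there is worded informally, and it is false if all the recorded frequencies are required to be exact at once. For example, take $q=S_1(x,z),S_2(y,z)$ with $z=1$ throughout $S_1$ and $z=2$ throughout $S_2$. The exact statistics show that the answer is empty, so load $0$ suffices, yet $\bx=\emptyset$ gives the bound $M_1/p$.

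The precise form of that lower bound is \cite[Theorem~4.7]{BKS14}. It is the statement about $\cI_\bx$, under the same assumption on $n$, with the smaller constant $\min_j(|V_j\setminus\bx|-\delta)/(3a_j)$. That constant is negative as soon as an atom lies inside $\bx$. Hence giving such atoms weight zero, as in~\cite{BKS16b,HY19}, loses nothing there, and it can only strengthen (i). The range of the sum for $\cI_\bx$ is the convention $0^0=0$, implicit in~\cite{BKS14} and explicit in~\cite{HY19}; the example above, with $\bx=\{z\}$ and $\bu=(1,0)$, shows that it is necessary. We add the statement about $\cI$ so that both bounds refer to one class.

Section~\ref{sec:prelim} fixes the model and proves the inequality that we need. Section~\ref{sec:simple} analyzes HC without skew. Section~\ref{sec:complex} proves the main theorem, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
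\label{sec:prelim}

\subsection{Massively Parallel Communication}

We use the one-round MPC model of~\cite{BKS13,BKS14}. The servers have unlimited computational power, share random bits, and know the statistics. Those holding the input send messages to $p$ {\em workers}. Each worker then outputs tuples as a function of the messages it received, and the union of the outputs must be the answer. The {\em load} $L$ is the largest number of bits received by a worker. Messages are self-delimiting, so each takes at most $2^L$ values.

Our algorithms route every tuple by itself, so the initial placement of the data is irrelevant. In the lower bounds each relation is held by its own {\em input server}, whose messages are arbitrary functions of that whole relation, and the algorithm may be designed for the class of databases at hand.

Logarithms are in base $2$. ``With high probability'' means with probability at least $1-p^{-\gamma}$, for any prescribed constant $\gamma$. Hidden constants depend only on $q$, $\gamma$ and $\delta$.

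\subsection{Conjunctive Queries}

A database assigns a set $S_j\subseteq[n]^{V_j}$ to each atom, where $n\ge2$. There are no self-joins, so these sets can be varied separately. We write $\bt_Y$ for the restriction of an assignment $\bt$ to its variables in $Y$. The query is full: its answers are the $\bt\in[n]^k$ with $\bt_{V_j}\in S_j$ for every $j$. We call every $\bt\in[n]^k$ a {\em potential answer}. A relation is a {\em matching} if none of its columns repeats a value.

\subsection{Friedgut's Inequality}

We use a form that mixes sums, as in Friedgut~\cite{Friedgut04}, with averages, as in Finner~\cite{Finner92}. Fix weights $\bu\ge0$. Let each variable $i$ range over a nonempty finite set, and let $\int_i$ denote either
\[
\text{the sum over that set (allowed if $w_i\ge1$), \quad or the average (allowed if $w_i\le1$).}
\]
Let $\int_Y$ be the composition of the $\int_i$ for $i\in Y$.

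\begin{lemma}
\label{lem:holder}
If each $f_j$ is a nonnegative function of the variables $V_j$, then
\[
\int_{[k]}\ \prod_{j:\,u_j>0}f_j^{u_j}\ \le\ \prod_{j:\,u_j>0}\Bigl(\int_{V_j}f_j\Bigr)^{u_j}.
\]
\end{lemma}

\begin{proof}
If $w_i=0$, then $\int_i$ averages a constant and has no effect. Otherwise let $G=\prod f_j^{u_j/w_i}$, the product being over the $j$ with $i\in V_j$ and $u_j>0$. Then
\[
\int_i G^{w_i}\le\Bigl(\int_i G\Bigr)^{w_i}\le\prod\Bigl(\int_i f_j\Bigr)^{u_j}.
\]
The first step holds because $z\mapsto z^{w_i}$ is superadditive for $w_i\ge1$ and concave for $w_i\le1$. The second is H\"older's inequality. So $\int_i$ can be moved inside the factors that involve $i$. Do this for each variable in turn.
\end{proof}

\section{Simple Database Statistics}
\label{sec:simple}

Given integer shares $s_1,\dots,s_k$, HC picks independent, uniformly random functions $g_i:[n]\to\{0,\dots,s_i-1\}$. A {\em cell} is a vector $\by$ with $0\le y_i<s_i$. A tuple $\ba\in[n]^V$ {\em lands} in $\by$ if $g_i(\ba_i)=y_i$ for all $i\in V$. Each cell has a worker, which joins the tuples landing there. Every answer $\bt$ is found in the cell $(g_i(t_i))_i$.

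\introparagraph{The Load of a Cell}
The following lemma is the only concentration bound in the paper.

\begin{lemma}
\label{lem:hash}
Let $R\subseteq[n]^V$ with $|V|\le r$, and let $B>0$. Suppose that, for every $Y\subseteq V$, each assignment to $Y$ agrees with at most $B\prod_{i\in V\setminus Y}s_i$ tuples of $R$. Then the number $Z$ of tuples of $R$ landing in a given cell satisfies $\Pr[Z\ge 2d^rB]\le2^{-d}$ for every integer $d\ge1$.
\end{lemma}

\begin{proof}
Condition on the event that $b<d$ given tuples, not necessarily distinct, land in the cell. This fixes each $g_i$ on at most $b$ values and leaves it uniformly random elsewhere. For $\ba\in R$, let $Y$ be the set of columns in which $\ba$ has one of the fixed values. Then $\ba$ lands in the cell with conditional probability $1/\prod_{i\in V\setminus Y}s_i$. By hypothesis, the tuples with a given pair $(Y,\ba_Y)$ contribute at most $B$ to the conditional expectation of $Z$. There are at most $(b+1)^r\le d^r$ such pairs. Summing over all sequences of $b$ tuples of $R$ gives $\E[Z^{b+1}]\le d^rB\cdot\E[Z^b]$. Hence $\E[Z^d]\le(d^rB)^d$, and Markov's inequality finishes the proof.
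\end{proof}

\introparagraph{Choosing the Shares}
As in~\cite{BKS14}, a database is {\em skew-free} for given shares if each assignment to each $Y\subseteq V_j$ has frequency at most $m_j/\prod_{i\in Y}s_i$ in $S_j$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:simple}]
Minimize $\sum_i e_i$ subject to $e_i\ge0$ and $\sum_{i\in V_j}e_i\ge\log(M_j/L_0)$ for all $j$. The dual program maximizes $\sum_j u_j\log(M_j/L_0)$ over the fractional edge packings, so the optimum is at most $\log p$ by the definition of $L_0$. The shares $s_i=\lfloor2^{e_i}\rfloor$ therefore use at most $p$ workers, and $M_j/\prod_{i\in V_j}s_i\le2^rL_0$. Apply Lemma~\ref{lem:hash} to $S_j$ with $B=m_j/\prod_{i\in V_j}s_i$ and $d=O(\log p)$, and take a union bound over cells and relations.
\end{proof}

The lower bound is proved at the end of Section~\ref{sec:lower}.

\section{Complex Database Statistics}
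\label{sec:complex}

\subsection{A Simple Case: Join}

This subsection is only an illustration, and it ignores rounding. Let $q=S_1(x,z),S_2(y,z)$, with $m_1\ge m_2$ and with repeated values only in $z$. We aim at $\Lambda$ tuples per cell, where $m_1/p<\Lambda<m_1$. Suitable shares for the answers with $z=h$ depend on which frequencies of $h$ exceed $\Lambda$:
\[
\begin{array}{|l|c|c|c|}
\hline
\text{above }\Lambda & (s_x,\ s_y,\ s_z) & \text{cells needed, at most} & \bu\\ \hline
\text{neither} & (1,\ 1,\ m_1/\Lambda) & m_1/\Lambda & (1,0)\\
m_1(h)\text{ only} & (m_1(h)/\Lambda,\ 1,\ p) & \sum_h m_1(h)/\Lambda & (1,0)\\
m_2(h)\text{ only} & (1,\ m_2(h)/\Lambda,\ p) & \sum_h m_2(h)/\Lambda & (0,1)\\
\text{both} & (m_1(h)/\Lambda,\ m_2(h)/\Lambda,\ p) & \sum_h m_1(h)m_2(h)/\Lambda^2 & (1,1)\\ \hline
\end{array}
\]
In the last three rows the grid has more than $p$ cells, but each $h$ occupies only one slice of it. In every row the exponents $\bu$ of the count follow three rules. Only relations that fill their cells have positive weight. A share exceeds $1$ only if $w_i\ge1$. A share is below its maximum only if $w_i\le1$. We show that these rules can be met for every query, and that they imply the count.

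\subsection{An Algorithm for the General Case}

We prove Theorem~\ref{th:main}(i). Define $\lambda$ in the same way as $\Llow$, but with $m_j^*(\bh)$ in place of $M_j(\bh)$. It depends only on the statistics, and $\lambda\log n\le\Llow$. Every admissible pair satisfies
\begin{equation}
\label{eq:budget}
\sum_{\bh\in[n]^\bx}\ \prod_{j:\,u_j>0}\Bigl(\frac{m_j^*(\bh)}{\lambda}\Bigr)^{u_j}\le p .
\end{equation}
(If $\bu=0$, then $\bx=\emptyset$ and the left side is $1$.) Taking $\bx=\emptyset$ and a unit vector for $\bu$ shows that $\lambda\ge m_j/p$ for all $j$, so $\lambda\ge1$.

Put $\Lambda=2^r\lambda$, and let $P$ be the least power of two with $P\ge p$. For a potential answer $\bt$ and real shares $\bs\in[1,P]^k$, we estimate the number of $S_j$-tuples in the cell of $\bt$ by
\[
D_j(\bt,\bs)=\max_{Y\subseteq V_j}\ \frac{m_j^*(\bt_Y)}{\prod_{i\in V_j\setminus Y}s_i}.
\]
This is continuous in $\bs$, and depends on $\bt$ only through $\bt_{V_j}$. Since a complete tuple has frequency at most $1$,
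\begin{equation}
\label{eq:top}
\text{if $s_i=P$ for all $i\in V_j$, then }\ D_j(\bt,\bs)\le\max\{1,\,m_j/P\}<\Lambda .
\end{equation}

\begin{lemma}
\label{lem:shares}
For every $\bt\in[n]^k$ there are shares $\bs\in\{1,2,4,\dots,P\}^k$ and weights $\bu\ge0$ such that
\begin{enumerate}
\item[(a)] $D_j(\bt,\bs)\le2^r\Lambda$ for all $j$;
\item[(b)] $D_j(\bt,\bs)\ge\Lambda$ whenever $u_j>0$;
\item[(c)] $w_i\ge1$ whenever $s_i>1$, and $w_i\le1$ whenever $s_i<P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Map the box $[1,P]^k\times[0,2]^\ell$ of pairs $(\bs,\bu)$ to itself by
\[
s_i\ \mapsto\ s_i+(w_i-1),\qquad u_j\ \mapsto\ u_j+\bigl(D_j(\bt,\bs)-\Lambda\bigr),
\]
replacing each result by the nearest point of its interval. The map is continuous, so it has a fixed point by Brouwer's theorem. There, a coordinate with a positive increment is at the top of its interval, and one with a negative increment is at the bottom. This gives (b) and (c). If $D_j(\bt,\bs)>\Lambda$, then $u_j=2$, so $w_i>1$ and $s_i=P$ for all $i\in V_j$, contradicting~\eqref{eq:top}. Thus $D_j(\bt,\bs)\le\Lambda$ for all $j$.

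Now round each $s_i$ down to a power of two. This multiplies each $D_j$ by a factor in $[1,2^r]$, which gives (a) and preserves (b). Shares equal to $1$ or $P$ do not move, so (c) is preserved too.
\end{proof}

\introparagraph{The Algorithm}
From the statistics, all servers compute the same choice $\bs(\bt),\bu(\bt)$ for every $\bt\in[n]^k$. They draw independent, uniformly random functions $g_i:[n]\to\{0,\dots,P-1\}$ from their shared bits, and set
\[
\mathrm{cell}(\bt)=(\bs(\bt),\by(\bt)),\qquad y_i(\bt)=g_i(t_i)\bmod s_i(\bt).
\]
This is the HC cell of $\bt$ under its own shares. The {\em type} of $\bt$ consists of $\bs(\bt)$ and the support of $\bu(\bt)$, so there are at most $2^\ell(1+\log P)^k$ types. By the next lemma, the potential answers of one type occupy at most $p$ cells. For each type, give these cells to distinct workers.

A tuple $\ba\in S_j$ is sent to $\mathrm{cell}(\bt)$ for every $\bt\in[n]^k$ that extends $\ba$. Each worker evaluates $q$ on the tuples sent to its cells. The output is always correct, since all the tuples of an answer $\bt$ meet in $\mathrm{cell}(\bt)$.

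\begin{lemma}
\label{lem:count}
For every choice of the $g_i$, the potential answers of one type occupy at most $p$ cells.
\end{lemma}

\begin{proof}
Let the type have shares $\bs$ and support $J$, and let $\bu$ be the weight vector of any one of its members. Put $\bx=\{i: s_i=P\}$. The pair $(\bx,\bu)$ is admissible: (c) gives the conditions on the $w_i$, while (b) and \eqref{eq:top} give $u_j=0$ when $V_j\subseteq\bx$. Fix $\bh\in[n]^\bx$, let $T$ be the set of potential answers of this type with $\bt_\bx=\bh$, and let $C=\{\by(\bt):\bt\in T\}$. By~\eqref{eq:budget} it suffices to prove, for nonempty $T$, that
\begin{equation}
\label{eq:count}
|C|\le\prod_{j\in J}\bigl(m_j^*(\bh)/\lambda\bigr)^{u_j}.
\end{equation}

Let $j\in J$, and let $C_j$ be the projection of $C$ on $V_j$. By (b), every $\bt\in T$ has a {\em witness}: a heavy restriction $\bt_Y$, with $Y\subseteq V_j$, such that
\[
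\prod_{i\in V_j\setminus Y}s_i\ \le\ m_j(\bt_Y)/\Lambda .
\]
The right side is at most $m_j/\Lambda<P$, so $Y\supseteq\bx\cap V_j$. Thus the witness extends $\bh_{V_j}$, and in particular $\bh$ is heavy in $S_j$. The witness determines $y_i(\bt)$ for $i\in Y$, so it accounts for at most $\prod_{i\in V_j\setminus Y}s_i\le m_j(\bt_Y)/\Lambda$ elements of $C_j$. Distinct witnesses on the same set $Y$ are distinct extensions of $\bh_{V_j}$, so their frequencies add up to at most $m_j(\bh)=m_j^*(\bh)$. There are at most $2^r$ sets $Y$, and therefore
\[
|C_j|\le2^rm_j^*(\bh)/\Lambda=m_j^*(\bh)/\lambda .
\]

Apply Lemma~\ref{lem:holder} to the indicator functions of the $C_j$. By (c) we may sum over every coordinate with $s_i>1$, and for $s_i=1$ the sum and the average coincide. The result is $|C|\le\prod_{j\in J}|C_j|^{u_j}$, the join size bound of~\cite{AGM08}, and \eqref{eq:count} follows.
\end{proof}

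\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Fix an input in $\cI$, an index $j$, a vector $\bs\in\{1,2,4,\dots,P\}^k$, and a cell $\by$ of the grid with shares $\bs$. By (a), every tuple of $S_j$ sent to $(\bs,\by)$ belongs to
\[
R=\{\ba\in S_j: D_j(\ba,\bs)\le2^r\Lambda\}.
\]
It also lands in $\by$ under the functions $g_i\bmod s_i$, which are uniformly random because $s_i$ divides $P$. The set $R$ does not depend on these functions. For $\ba\in R$ and $Y\subseteq V_j$, the frequency of $\ba_Y$ in the input is at most
\[
\max\{m_j^*(\ba_Y),\,m_j/p,\,1\}\ \le\ 2^r\Lambda\prod_{i\in V_j\setminus Y}s_i .
\]
So Lemma~\ref{lem:hash} applies to $R$ with $B=2^r\Lambda$.

The number of triples $(j,\bs,\by)$ is $\ell(1+2+4+\dots+P)^k\le\ell(4p)^k$. Take $d=\lceil\log(\ell(4p)^kp^\gamma)\rceil$. With probability at least $1-p^{-\gamma}$, every cell then receives $O(\lambda\log^rp)$ tuples. A worker has $O(\log^kp)$ cells, at most one per type, and a tuple takes $O(\log n)$ bits. Since $\lambda\log n\le\Llow$, the load is $O(\Llow\log^{k+r}p)$.
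\end{proof}

\subsection{Lower Bound}
\label{sec:lower}

We prove Theorem~\ref{th:main}(ii) for $\cI$ and $\cI_\bx$ together. Both classes constrain each relation separately. Fix a correct deterministic algorithm with load $L$, and let $J$ be the support of $\bu$. Every $j\in J$ has $b_j:=|V_j\setminus\bx|\ge1$, and therefore $u_j\le1$. In this subsection $\int$ sums over the variables in $\bx$ and averages over the others, all ranging over $[n]$. Admissibility says that Lemma~\ref{lem:holder} allows this.

For each $j\in J$, independently, make a random relation $S_j$ as follows. Write its instance in $I_0$ as a table with $m_j$ rows. Keep the columns in $\bx$, and overwrite each other column with an independent, uniformly random sequence of $m_j$ distinct values from $[n]$. Assignments to the kept columns keep their frequencies, and those involving an overwritten column have frequency at most $1$. So $S_j$ is allowed in both classes. For every tuple $\ba$ and every set $K$ of tuples,
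\begin{equation}
\label{eq:spread}
\Pr[\ba\in S_j]=m_j(\ba_\bx)/n^{b_j},\qquad \Pr[K\subseteq S_j]\le n^{-c\,a_j|K|}.
\end{equation}
The equality holds because $\ba$ can appear in any of $m_j(\ba_\bx)$ rows, but never in two. For the inequality we may assume $\kappa=|K|\le m_j$. Write $(n)_\kappa=n(n-1)\cdots(n-\kappa+1)$, and note that $(n)_\kappa\ge(n!)^{\kappa/n}\ge n^{\kappa/2}$. A union bound over the placements of $K$ in the rows gives
\[
\Pr[K\subseteq S_j]\le\frac{(m_j)_\kappa}{((n)_\kappa)^{b_j}}
\le\Bigl(\frac{m_j}{n}\Bigr)^{\kappa}n^{-(b_j-1)\kappa/2}
\le n^{-(b_j-\delta)\kappa/2}\le n^{-c\,a_j\kappa}.
\]

Say that a worker {\em knows} a tuple $\ba$ of $S_j$ if $\ba$ belongs to every possible value of $S_j$ that produces the message this worker received from input server $j$. For a worker $v$ put
\[
f_{v,j}(\ba)=\Pr[\,v\text{ knows }\ba\mid\ba\in S_j\,],
\]
with value $0$ if the condition has probability $0$.

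\begin{lemma}
\label{lem:know}
For every worker $v$ and every $j\in J$, we have $\int_{V_j}M_j(\ba_\bx)f_{v,j}(\ba)\le L/c$.
\end{lemma}

\begin{proof}
Let $K_\sigma$ be the set of tuples known from the message $\sigma$. By~\eqref{eq:spread}, each value of $\sigma$ satisfies $\Pr[\sigma]\le\Pr[K_\sigma\subseteq S_j]\le n^{-c\,a_j|K_\sigma|}$. Take logarithms and average over $\sigma$:
\[
c\,a_j\log n\cdot\E|K_\sigma|\ \le\ \sum_\sigma\Pr[\sigma]\log\frac1{\Pr[\sigma]}\ \le\ L,
\]
because $\sigma$ takes at most $2^L$ values. Finally, $\E|K_\sigma|=\sum_\ba\Pr[\ba\in S_j]f_{v,j}(\ba)=\int_{V_j}m_j(\ba_\bx)f_{v,j}(\ba)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $H$ be the set of $\bh\in[n]^\bx$ with $m_j(\bh)>0$ for all $j\in J$ (for the class $\cI$), or for all $j$ (for the class $\cI_\bx$). Fix a potential answer $\bt$ with $\bt_\bx\in H$. For each $j\notin J$ fix an allowed relation containing $\bt_{V_j}$. In $\cI$, take a matching with $m_j$ tuples. In $\cI_\bx$, take the relation of $I_0$ and, if $\bt_{V_j}$ is missing, substitute it for a tuple that agrees with $\bt_\bx$.

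Condition on $\bt_{V_j}\in S_j$ for all $j\in J$. These relations remain independent. Now $\bt$ is an answer, so some worker outputs it. That worker knows $\bt_{V_j}$ for every $j\in J$. Otherwise we could replace $S_j$ by an allowed relation that omits $\bt_{V_j}$ and sends it the same message, and the worker would output a false answer. A union bound over the workers, together with $u_j\le1$, gives
\[
1\ \le\ \sum_{v=1}^p\prod_{j\in J}f_{v,j}(\bt_{V_j})\ \le\ \sum_{v=1}^p\prod_{j\in J}f_{v,j}(\bt_{V_j})^{u_j}.
\]
The functions $f_{v,j}$ do not depend on the relations chosen outside $J$. Multiply by $\prod_{j\in J}M_j(\bt_\bx)^{u_j}$, sum over $\bt_\bx\in H$, and average over the other coordinates of $\bt$. By Lemmas~\ref{lem:holder} and~\ref{lem:know},
\[
\sum_{\bh\in H}\prod_{j\in J}M_j(\bh)^{u_j}
\ \le\ \sum_{v=1}^p\int_{[k]}\prod_{j\in J}\bigl(M_j(\bt_\bx)f_{v,j}(\bt_{V_j})\bigr)^{u_j}
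\ \le\ p\,(L/c)^u .
\]
This is the claimed bound on $L$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:simple}]
Use the same argument for the class $\cI_\emptyset$, with $S_j$ a uniformly random set of $m_j$ tuples. Then $\Pr[\ba\in S_j]=m_j/n^{a_j}$ and $\Pr[K\subseteq S_j]\le(m_j/n^{a_j})^{|K|}$. So \eqref{eq:spread} holds with $c=\min_j(a_j-\delta)/a_j>0$, and the rest is unchanged.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Under the size assumptions of Theorem~\ref{th:main}, the saturating packings of the residual queries determine the one-round load on the class $\cI$ up to a factor $O(\log^{k+r}p)$. The proof also shows where saturation comes from. At the fixed point a variable is split only if its weight is at least one, and it is split as finely as possible if its weight exceeds one. The variables with the largest possible share form the set $\bx$, and Lemma~\ref{lem:holder} then gives both the number of cells and the lower bound. We have not tried to optimize the power of $\log p$ or the local computation, which is free in this model.

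\end{document}
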